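# Minimax dual control — The cost of an unknown input magnitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal $\ell_2$-gain of dual control is determined, up to constant factors, as a function of the uncertainty in actuator strength. The plant is $x_{t+1}=Ax_t+Bu_t+w_t$ with measured state, a single input and $1\le|B|\le\beta$. The pair $(A,B/|B|)$ is an unknown member of a fixed compact set of stabilizable pairs, whose largest spectral radius is $\rho\ge1$. The constants depend on this set. For $\rho>1$, the optimal gain is $\exp\big((1+o(1))\sqrt{\log\rho\,\log\beta}\big)$ as $\beta\to\infty$. Against disturbances that react to the input, a deterministic controller has the optimal order among all randomized controllers, and the two magnitudes $1$ and $\beta$ are as hard as the whole interval. Against disturbances fixed in advance, the same asymptotic formula holds for the interval, but for two magnitudes randomization lowers the optimal gain to $(\log\beta)^{\log_2\rho+o(1)}$. For deterministic control with $m$ inputs acting along a common direction, $\beta$ is replaced by $\beta^m$.

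## I. Introduction

A dual controller [1] has to learn the plant from the same inputs that regulate it. In the minimax formulation, it is judged by the worst-case gain from disturbance energy to quadratic cost. Rantzer [2] recently treated single input systems with known $A$, the common Lyapunov function $|x|^2$, and an unknown vector $B$ whose size is limited by a parameter $\beta$. The gain guaranteed there grows linearly with $\beta$.

This paper finds the best possible dependence on $\beta$ when all magnitudes $1\le|B|\le\beta$ can occur. Let $G(T)$ be the open loop gain over $T$ steps. For compact sets of stabilizable pairs $(A,B/|B|)$, not all of them stable, the optimal gain has the order
$$\min_T\max\{G(T),\beta^{1/T}\}.$$
This is unbounded, but smaller than every positive power of $\beta$. The reason is that a controller with gain $\gamma$ can enlarge its probe only by a factor of about $\gamma$ per step. The weakest plant therefore runs essentially open loop for $\log\beta/\log\gamma$ steps. The main difficulty is to design a controller that pays for the larger of these two effects, rather than their product, without knowing $A$ or the size of the disturbance.

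Neither a known $A$ nor a common Lyapunov function is needed. Removing these assumptions and allowing several inputs are the three extensions proposed in [2]. On the other hand, the constants in [2] are explicit and dimension-free, while those in the upper bounds below come from a compactness argument. Section IV discusses the particular uncertainty set of [2].

Limits on the adaptive gain of first order systems were studied in [3], [4], and the exact peak gain for an unknown scalar pole was found in [5]. Lower bounds that are exponential in the dimension appear in [6]. Besides [2], the closest upper bound is that of [7], for fully actuated systems. It is polynomial in the ratio between the bounds on $B$. To my knowledge, neither a subpolynomial upper bound in this ratio nor a matching lower bound was known.

Several tools are borrowed. Switching through a finite list of feedback gains goes back at least to [8], [9]. Geometrically growing probes are used in [6], [7], and restarts after a large disturbance in [7]. Accumulated model residuals form the information state of [10], [2]. The lower bounds rest on the standard ideas of making two models indistinguishable and of changing measure.

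## II. Notation and Preliminaries

The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of an input matrix, while $\|A\|$ is the spectral norm. For a sequence $x$ and a time interval $I$, put $\|x\|_I^2=\sum_{t\in I}|x_t|^2$. Logarithms are natural unless a base is shown.

Fix a non-empty compact set $\mathcal K$ of stabilizable pairs $(A,e)\in\mathbb R^{n\times n}\times\mathbb R^n$ with $|e|=1$. Let $\alpha$ be the largest norm and $\rho$ the largest spectral radius of its matrices $A$. **Throughout, assume $\rho\ge1$.** Otherwise $u\equiv0$ gives a gain independent of $\beta$. For $\beta\ge1$, with $(A,e)$ ranging over $\mathcal K$, define
$$
\begin{aligned}
\mathcal M_\beta&=\{(A,se):1\le s\le\beta\},\\
\mathcal M^\circ_\beta&=\{(A,se):s\in\{1,\beta\}\},\\
\mathcal M^m_\beta&=\{(A,eb^\top):b\in\mathbb R^m,\ 1\le|b|\le\beta\}.
\end{aligned}
$$
Note that $\mathcal M^\circ_\beta\subset\mathcal M_\beta\subset\mathcal M^1_\beta$. Sign uncertainty is covered, since $\mathcal K$ may contain both $(A,e)$ and $(A,-e)$. The plant is
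$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0.\tag{1}$$

A controller chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and a random seed. A disturbance is *reactive* if $w_t$ may depend on $u_0,\dots,u_t$, as in the Bellman inequality of [2]. It is *oblivious* if it is a sequence fixed in advance. Given $S\succ0$ and $R\ge0$, consider the requirement
$$\mathbb E\sum_{t=0}^N\big(x_t^\top Sx_t+R|u_t|^2\big)\le\gamma^2\,\mathbb E\sum_{t=0}^N|w_t|^2\tag{2}$$
for all $N$ and all $(A,B)\in\mathcal M$. The infimum of the achievable $\gamma$ is denoted

- $\gamma_{\rm o}(\mathcal M)$ for randomized controllers and oblivious disturbances,
- $\gamma_{\rm r}(\mathcal M)$ for randomized controllers and reactive disturbances,
- $\gamma_{\rm d}(\mathcal M)$ for deterministic controllers, where the two disturbance classes are equivalent.

Clearly $\gamma_{\rm o}\le\gamma_{\rm r}\le\gamma_{\rm d}$. Positive constants $c,C$ depend only on $\mathcal K,S,R,m$ and may change between occurrences. The notation $f\asymp g$ means $cg\le f\le Cg$.

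Let $G(T)$ be the norm of the map $(w_0,\dots,w_{T-1})\mapsto(x_1,\dots,x_T)$ given by (1) with $u=0$, maximized over $\mathcal K$. It is non-decreasing, and
$$G(1)=1,\qquad G(T+1)\le2\alpha G(T),\qquad G(T)\ge\sqrt T.\tag{3}$$
The middle bound follows from $G(T+1)\le1+\alpha G(T)$. For the last, let $w$ be an impulse along a dominant eigenvector, using that real and complex operator norms agree. With minima over positive integers, define
$$
\begin{aligned}
\Gamma(\beta)&=\min_T\max\{G(T),\ \beta^{1/T}\},\\
\Gamma^-(\beta)&=\min_T\max\{G(T),\ T^{-3/4}\beta^{1/T}\},\\
\Gamma^\circ(\beta)&=\min_T\max\{G(T),\ \beta^{1/2^T}\}.
\end{aligned}
$$
Their growth is computed in the Appendix, with the following outcome.

**Lemma 1.** *Let $L=\log\beta\to\infty$. If $\rho>1$, then*
$$\log\Gamma\sim\log\Gamma^-\sim\sqrt{L\log\rho},\qquad\Gamma^\circ=L^{\log_2\rho+o(1)}.$$
*If all pairs in $\mathcal K$ have the same $A$, and $\nu$ is the size of its largest Jordan block with an eigenvalue of modulus $\rho$, then up to constant factors:*

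| | $\rho>1$ | $\rho=1$ |
|---|---|---|
| $\Gamma$ | $L^{(\nu-1)/4}\exp\sqrt{L\log\rho}$ | $(L/\log L)^\nu$ |
| $\Gamma^-$ | $L^{-3/16}\,\Gamma$ | $(L/\log L)^\nu$ |
| $\Gamma^\circ$ | $(L/\log L)^{\log_2\rho}(\log L)^{\nu-1}$ | $(\log L)^\nu$ |

## III. Main results

The following three theorems hold for all $\beta\ge1$, under the assumptions of Section II.

**Theorem 2 (Reactive disturbances).**
$$c\,\Gamma(\beta)\le\gamma_{\rm r}(\mathcal M^\circ_\beta)\le\gamma_{\rm d}(\mathcal M_\beta)\le C\,\Gamma(\beta).$$
*For $S=I$, one can take $c=1/(8\alpha)$.*

**Theorem 3 (Oblivious disturbances).**
$$c\,\Gamma^-(\beta)\le\gamma_{\rm o}(\mathcal M_\beta)\le C\,\Gamma(\beta),\qquad\gamma_{\rm o}(\mathcal M^\circ_\beta)\asymp\Gamma^\circ(\beta).$$

**Theorem 4 (Deterministic control with $m$ parallel inputs).**
$$\gamma_{\rm d}(\mathcal M^m_\beta)\asymp\Gamma(\beta^m).$$

The deterministic upper bounds rely on a probing law. It is stated for general $m$, but little is lost by reading $m=1$.

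Start from a state $x_0\ne0$ and divide time into *sweeps* of $m$ steps. In sweep $k=0,1,\dots$ apply the inputs $r_kf_1,\dots,r_kf_m$, where $f_i$ are the coordinate vectors of $\mathbb R^m$ and
$$z_k(A,B)=|x_0|^2+\sum_{0\le t<km}|x_{t+1}-Ax_t-Bu_t|^2,\tag{4}$$
$$r_k=q\min_{(A,B)\in\mathcal M^m_\beta}\frac{\sqrt{z_k(A,B)}}{|B|}.\tag{5}$$
Thus $r_k$ is the largest amplitude whose effect, in every model, is at most $q$ times the disturbance which that model needs to explain the data. Probing stops at the first time $\tau\ge1$ with $|x_\tau|>4\alpha|x_{\tau-1}|$, where possibly $\tau=\infty$.

**Theorem 5 (Cost of probing).** *There is a constant $C_0$ such that, with $q=C_0\Gamma(\beta^m)$, every plant in $\mathcal M_\beta^m$ and every disturbance give*
$$\|x\|_{[0,t]}+\|u\|_{[0,t)}\le Cq\,\big(|x_0|+\|w\|_{[0,t)}\big)$$
*for all finite $t\le\tau$.*

*Proof.* Take a minimizer in the definition of $\Gamma(\beta^m)$, divide it by $m$ and round up. By (3), this gives an integer $T$ with
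$$\beta^{1/T}\le\Gamma(\beta^m),\qquad G(mT)\le C\,\Gamma(\beta^m).$$
Let $\hat P_k=(\hat A_k,\hat B_k)$ minimize $z_k$ over $\mathcal M^m_\beta$, and put
$$\sigma_k=\sqrt{z_k(\hat P_k)},\qquad a_k=|\hat B_{k+1}|\,r_k,\qquad X_k=\|x\|_{[0,km]}.$$
The sequence $\sigma_k$ is non-decreasing, $\sigma_0=X_0>0$, and
$$q\sigma_k/\beta\le r_k\le q\sigma_k.\tag{6}$$
Let $H\ge2$ be the constant of Lemma 6 in the Appendix. Put $D=(5\alpha)^m$ and $\varepsilon=1/(4\alpha DH^2)$, and require $C_0\ge\max\{16H^4,1/\varepsilon\}$. The main claim is that
$$X_k\le\varepsilon q\sigma_k\qquad\text{whenever }km<\tau.\tag{7}$$

This holds for $k=0$. Assume it for $k\le l$, and let $(l+1)m<\tau$. Since probing has not stopped, $X_{k+1}\le DX_k$ for $k\le l$. Moreover, $a_k$ is the norm of $\hat B_{k+1}u$ over sweep $k$. The triangle inequality in (4) therefore gives
$$a_k\le2\alpha X_{k+1}+\sigma_{k+1}\le\frac{q\sigma_k}{2H^2}+\sigma_{k+1},\qquad k\le l.\tag{8}$$

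**Step 1 (The probes grow).** For $k\le l$,
$$\frac{r_k}{r_{k+1}}\le\frac Hq\Big(1+\frac{a_k}{\sigma_{k+1}}\Big)\le\frac1H.\tag{9}$$
Indeed, if (9) holds for all smaller indices, then Lemma 6 applies to sweep $k$. With $P=\hat P_{k+1}$ and any model $P'=(A',B')\in\mathcal M^m_\beta$, it gives
$$|B'|r_k\le H\Big(a_k+\sqrt{z_{k+1}(P')}\Big)\le H\Big(1+\frac{a_k}{\sigma_{k+1}}\Big)\sqrt{z_{k+1}(P')}.$$
By (5), this is the first inequality of (9). The second follows from (8) and $q\ge4H^2$.

**Step 2 (Earlier probes had little estimated effect).** Let $k<l$. Lemma 6 for sweep $k$, with $P=\hat P_{k+2}$ and $P'=\hat P_{k+1}$, gives
$$a_k\le H\Big(a_{k+1}\frac{r_k}{r_{k+1}}+\sigma_{k+2}\Big).$$
Bound $a_{k+1}$ by (8). Multiply its first term by the middle expression of (9), and its second term by $1/H$. The result is
$$a_k\le\tfrac12(\sigma_{k+1}+a_k)+(1+H)\sigma_{k+2},$$
so $a_k\le(2H+3)\sigma_{k+2}$. Inserting this in (9) and using $H\ge2$ yields
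$$a_k\le4H\sigma_{k+2},\qquad r_{k+1}\sigma_{k+2}\ge\frac q{4H^2}\,r_k\sigma_{k+1},\qquad k<l.\tag{10}$$

**Step 3 (The distant past is small).** Let $j=\max\{0,l-T-4\}$. Then $X_j\le\sigma_{l+1}$. This is clear if $j=0$. Otherwise (10) and (6) give
$$\beta q^2\le\Big(\frac q{4H^2}\Big)^{T+4}\le\frac{r_l\sigma_{l+1}}{r_j\sigma_{j+1}}\le\beta\,\frac{\sigma_{l+1}^2}{\sigma_j^2},$$
where the first inequality uses $q\ge16H^4\beta^{1/T}$. Hence $\sigma_{l+1}\ge q\sigma_j\ge X_j$.

**Step 4 (The recent past is open loop).** If $l\ge1$, Lemma 6 for sweep $l-1$, with $P=\hat P_l$ and $P'=\hat P_{l+1}$, gives
$$|\hat B_{l+1}|r_{l-1}\le H(a_{l-1}+\sigma_{l+1})\le5H^2\sigma_{l+1}.$$
The amplitudes at least double between sweeps. Therefore $v_t=x_{t+1}-\hat A_{l+1}x_t$ satisfies $\|v\|_{[0,lm)}\le11H^2\sigma_{l+1}$. This also holds trivially for $l=0$.

The states on $[jm,lm]$ are the open loop response of $\hat A_{l+1}$ to the sequence $x_{jm},v_{jm},\dots,v_{lm-1}$. Consequently
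$$X_{l+1}\le DX_l\le D\big(1+12H^2G(mT+4m+1)\big)\sigma_{l+1}\le C\,\Gamma(\beta^m)\sigma_{l+1},$$
with $C$ independent of $C_0$. Taking $C_0\ge C/\varepsilon$ proves (7).

To finish, let $1\le t\le\tau$ and let $k$ be the sweep containing time $t-1$. Put $\omega=|x_0|+\|w\|_{[0,t)}$. The true plant has $z_k(A,B)\le\omega^2$, so $\sigma_k\le\omega$ and, by (5), $r_k\le|B|r_k\le q\omega$. Now (9) gives $\|u\|_{[0,t)}\le2\sqrt m\,q\omega$, and (7) gives $\|x\|_{[0,t)}\le DX_k\le q\omega$. Finally, $|x_t|\le\alpha q\omega+q\omega+\omega$. $\square$

*Proof of Theorems 2 and 4.*

**Upper bounds.** It suffices to treat $\mathcal M^m_\beta$. By causality, $w$ may be assumed to have finite support. Lemma 7 in the Appendix provides a single input law $\mathcal E(\hat s)$, intended for plants whose input magnitude is within a factor two of $\hat s$.

The controller applies $u=0$ until the state is non-zero. It then works in rounds. Each round resets the clock, discards old data and has two parts:

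- *Exploration.* Use (4)–(5) until time $\tau$. Let $rf_i$ be the last input and $y=|x_\tau|$.
- *Exploitation.* Run $\mathcal E(y/r)$ on input $i$, with the other inputs zero, until it stops.

Let $\omega_j$ be the norm of $w$ over round $j$, and $\omega_0$ its norm over the initial wait. By Lemma 7(a), the norms of $x$ and $u$ during exploitation are at most $\kappa y$ and $\kappa r$. Theorem 5 therefore bounds the cost of round $j$ by $Cq^2(|x_0|^2+\omega_j^2)$, where $x_0$ is its initial state.

Suppose that round $j$ ends. Input $i$ acts through the vector $se$ with $s=b_i$, and the stopping rule for probing gives
$$\big||s|r-y\big|\le y/4+|w_{\tau-1}|.$$
Either $|w_{\tau-1}|>y/4$, or $|s|$ is within a factor two of $y/r$ and Lemma 7(c) applies. In both cases $y\le4\omega_j$, and hence $|s|r\le6\omega_j$. By Lemma 7(b), the next round starts from a non-zero state of norm at most
$$\kappa(\alpha y+|s|r)+\omega_j\le C\omega_j.$$
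Thus round $j$ costs at most $Cq^2(\omega_{j-1}^2+\omega_j^2)$. Summation gives (2) with $\gamma=Cq$.

**Lower bounds.** After dropping the input cost and scaling $\gamma$, assume $S=I$ and $R=0$. Let a controller satisfy (2). Testing $w_0=\pm e$ shows that $\gamma\ge1$. Let $T$ be the least integer with $G(T)\ge4\gamma$. By (3),
$$\max\{4\gamma,\sqrt T\}\le G(T)\le8\alpha\gamma.\tag{11}$$
Fix $(A,e)\in\mathcal K$ and a sequence $d=(d_0,\dots,d_{T-1})$ of norm one whose open loop response has norm $G(T)$.

Since $u_t$ does not depend on $w_t$, one may set $w_t=0$ and use $|Bu_t|\le|x_{t+1}|+\alpha|x_t|$. This shows that every admissible plant and disturbance satisfy
$$\mathbb E|Bu_t|^2\le2\alpha^2\gamma^2\,\mathbb E\|w\|^2_{[0,t)}.\tag{12}$$

For Theorem 2, run the plant $(A,e)$ with $w=d$. Then $\|x\|_{[0,T]}\ge G(T)(1-\|u\|_{[0,T)})$, while $\mathbb E\|x\|_{[0,T]}\le\gamma$. Hence $\mathbb E\|u\|_{[0,T)}\ge3/4$.

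The plant $(A,\beta e)$ produces the same states and inputs under the reactive disturbance $w_k=d_k-(\beta-1)eu_k$. By (12), the numbers $p_t=1+\beta^2\mathbb E\|u\|^2_{[0,t)}$ satisfy
$$p_{t+1}\le(1+4\alpha^2\gamma^2)p_t\le5\alpha^2\gamma^2p_t.$$
Thus $(3\beta/4)^2\le(5\alpha^2\gamma^2)^T$, so $\beta^{1/T}\le3\alpha\gamma$. Together with (11), this gives $\Gamma(\beta)\le8\alpha\gamma$.

For Theorem 4, let $u_k$ be the inputs that the deterministic controller returns along the trajectory $x_{k+1}=Ax_k+d_k$. Every plant $(A,eb^\top)$ produces this trajectory under $w_k=d_k-eb^\top u_k$. Put
$$U_t=\beta^{-2}I+\sum_{k<t}u_ku_k^\top.$$
Applying (12) for all $|b|=\beta$ gives $u_tu_t^\top\preceq4\alpha^2\gamma^2U_t$. Hence
$$\det U_{t+1}=(1+u_t^\top U_t^{-1}u_t)\det U_t\le5\alpha^2\gamma^2\det U_t.$$
Applying (2) for all $|b|=1$ gives $4\gamma\le\gamma\big(1+\sqrt{b^\top U_Tb}\big)$, so $U_T\succeq I$. It follows that $\beta^{2m}\le(5\alpha^2\gamma^2)^T$, and $\Gamma(\beta^m)\le8\alpha\gamma$. $\square$

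*Proof of Theorem 3.*

**Lower bounds.** Keep the normalization and the choices of $T$, $(A,e)$ and $d$ from the previous proof. By averaging, (2) and (12) also hold for random disturbances that are independent of the controller's seed.

Put $\delta=1/(4\sqrt T)$. Let $\mathbb P$ refer to the plant $(A,e)$ with $w_k=d_k+\xi_ke$, where the $\xi_k$ are independent and uniform on $[-\delta,\delta]$. Given positive thresholds $r_k$ with $\|r\|_{[0,T)}\le1/4$, define the events
$$F_t=\{|u_k|\le r_k\text{ for all }k<t,\ \ |u_t|>r_t\},\qquad0\le t<T.$$
If none of them occurs, then $\|x\|_{[0,T]}\ge G(T)/2\ge2\gamma$. Since $\mathbb E\|x\|^2_{[0,T]}\le(5\gamma/4)^2$, it follows that
$$\sum_{t<T}\mathbb P(F_t)>\tfrac12.\tag{13}$$
On the other hand, every admissible magnitude $s$ gives
$$\mathbb P(F_t)\le6\alpha^2\gamma^2\,\frac{1+s^2\|r\|^2_{[0,t)}}{s^2r_t^2}\prod_{k<t}\Big(1+\frac{sr_k}\delta\Big).\tag{14}$$

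To see this, let $\mathbb P'$ refer to the plant $(A,se)$ with $w_k=d_k+\xi'_ke$ for $k<t$, where the $\xi_k'$ are independent and uniform on $[-\delta-sr_k,\delta+sr_k]$. Then $\|w\|^2_{[0,t)}\le3(1+s^2\|r\|^2_{[0,t)})$. By (12) and Markov's inequality, $\mathbb P'(F_t)$ is at most the factor in front of the product in (14).

Now condition on the seed. In both experiments $x_{k+1}=Ax_k+d_k+v_ke$ with scalar $v_k$, and $u_k$ is the same function of $v_0,\dots,v_{k-1}$. The two densities of $(v_0,\dots,v_{t-1})$ are
$$\prod_{k<t}\frac{\mathbf 1\{|v_k-u_k|\le\delta\}}{2\delta}\qquad\text{and}\qquad\prod_{k<t}\frac{\mathbf 1\{|v_k-su_k|\le\delta+sr_k\}}{2(\delta+sr_k)}.$$
On $F_t$, each condition on the left implies the corresponding one on the right. This proves (14).

*The interval.* Let $Q=C_1\gamma T^{3/4}$ with $C_1\ge8$, and suppose that $8Q^T\le\beta$. Take $r_k=Q^{k+1}/\beta$, and use $s=\beta/Q^t\in[1,\beta]$ in (14). Then $sr_k=Q^{k+1-t}$, and the product is at most
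$$(1+4\sqrt T)\exp(8\sqrt T/Q)\le15\sqrt T.$$
Hence $\sum_t\mathbb P(F_t)\le270\alpha^2/C_1^2$, which contradicts (13) for $C_1=24\alpha$. Therefore $\beta^{1/T}\le8Q$, and (11) gives $\Gamma^-(\beta)\le C\gamma$.

*Two magnitudes.* Let $Q=80\alpha\gamma$, and suppose that $Q^{2^T}\le\beta$. Take $s=\beta$ and $r_k=\ell_k/\beta$, where $\ell_k=Q^{2^{k+1}-1}$ and $\ell_{-1}=1$. Then
$$1+\sum_{0\le k<t}\ell_k^2\le2\ell_{t-1}^2,\qquad\ell_t^2=Q^{t+2}\ell_{t-1}^2\prod_{0\le k<t}\ell_k.$$
By (14) and (11),
$$\mathbb P(F_t)\le\frac{12\alpha^2\gamma^2}{Q^2}\Big(\frac{5\sqrt T}Q\Big)^t\le\frac{2^{-t}}{500},$$
which contradicts (13). Therefore $\beta^{1/2^T}\le Q$, and $\Gamma^\circ(\beta)\le80\alpha\gamma$.

**Upper bounds.** The bound for $\mathcal M_\beta$ is contained in Theorem 2. For $\mathcal M_\beta^\circ$, let $T$ now attain the minimum defining $\Gamma^\circ(\beta)$, and put
$$\Lambda=6\alpha,\qquad p=4\Lambda^5\sqrt{\Gamma^\circ(\beta)},\qquad\lambda_k=p^{2^k+1}.$$
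Let $J$ be the least $k\ge0$ with $\lambda_k\Lambda^k\ge\beta$. Then $J\le T+1$. The controller cycles through three phases:

1. Run $\mathcal E(\beta)$ until it stops. Call the stopping time $t$, and put $y=|x_t|>0$.
2. For $k=0,\dots,J-1$, apply $u_{t+k}=\theta_k\lambda_k\Lambda^ky/\beta$, with a fresh $\theta_k$ uniform on $[1,2]$. If $|x_{t+k+1}|>\Lambda^{k+1}y$, return at once to phase 1. Otherwise say that the probe *passes*.
3. If all probes pass, run $\mathcal E(1)$ until it stops, and then return to phase 1.

Fix $w$ with finite support and write $\|w\|$ for its total norm. Since $|u_t|\le|x_{t+1}|+\alpha|x_t|+|w_t|$, it suffices to bound the state energy.

**Case 1 (Weak actuator): $B=e$.** Let a round begin at each start of phase 1. Denote its initial state by $x'$ and the norm of its disturbance by $\omega$. Lemma 7(b) gives $y\le C|x'|+\omega$.

In phase 2 each input is at most $2y$, and the inputs have total norm at most $4y$. The states therefore have norm at most $G(T+2)(5y+\omega)$. With Lemma 7(a), the state energy of the round is at most $CG(T)^2(|x'|^2+\omega^2)$.

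If the round ends in phase 2, its final state has norm at most $2\omega$, because $|Ax_{t+k}+eu_{t+k}|\le\Lambda^{k+1}y/2$. If it ends in phase 3, its final state has norm at most $C\omega$ by Lemma 7(b),(c). Summation over rounds gives the gain $CG(T)$.

**Case 2 (Strong actuator): $B=\beta e$.** Now let a round begin each time phase 1 stops. The states before the first round vanish. By Lemma 7(b),(c), each $y$ is at most $C$ times the norm of $w$ over the preceding phase 1. Hence
$$\sum_{\rm rounds}y^2\le C\|w\|^2.\tag{15}$$

If exactly $k$ probes pass in a round with disturbance norm $\omega$, then its state energy is at most
$$C\big(\lambda_k^2\Lambda^{4k}y^2+\omega^2\big).\tag{16}$$
This follows from Lemma 7(a) and a bound on the state from which phase 1 restarts. For $k<J$, that state has norm at most $(\alpha+2\lambda_k)\Lambda^ky+\omega$. For $k=J$, Lemma 7(b) bounds it by $\kappa(\alpha+\beta)\Lambda^Jy+\omega$, and $\beta\le\lambda_J\Lambda^J$.

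Condition on the history up to a time $t$ at which a round begins. For $1\le k\le J$, let $\pi_k$ be the probability that at least $k$ probes pass. We have
$$e^\top x_{t+i+1}=\theta_i\lambda_i\Lambda^iy+e^\top(Ax_{t+i}+w_{t+i}),$$
and the last term does not depend on $\theta_i$, because $w$ is oblivious. Thus $\pi_k\le\prod_{i<k}(2\Lambda/\lambda_i)$. Moreover, $\pi_k=0$ unless
$$|w_{t+k-1}|\ge(\lambda_{k-1}-\Lambda-\alpha)\Lambda^{k-1}y\ge\lambda_{k-1}y/2.$$
The identity $\lambda_k^2=p^{1-k}\lambda_{k-1}^2\prod_{i<k}\lambda_i$ now gives
$$\pi_k\lambda_k^2\Lambda^{4k}y^2\le4p\Big(\frac{2\Lambda^5}p\Big)^k|w_{t+k-1}|^2\le4p\,2^{-k}|w_{t+k-1}|^2.$$

At most one round begins at each $t$. Summing over $t$ and $k\ge1$, and using (15) for $k=0$, the bound (16) yields
$$\mathbb E\|x\|^2\le C(p^4+p+1)\|w\|^2\le C\,\Gamma^\circ(\beta)^2\|w\|^2.\qquad\square$$

## IV. Examples

**A first order system.** Consider
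$$x_{t+1}=2x_t+bu_t+w_t,\qquad b\in\{1,\beta\},$$
with $S=1$ and $R=0$. Each plant has optimal gain one when $b$ is known. With $b$ unknown, the optimal gain has the order $2^{\sqrt{\log_2\beta}}$, although there are only two models and the sign is known.

Against oblivious disturbances, randomization lowers the order to $\log\beta/\log\log\beta$. If all $b\in[1,\beta]$ are allowed, it saves at most a factor of order $(\log\beta)^{3/16}$. For the integrator $x_{t+1}=x_t+bu_t+w_t$ with $b\in[1,\beta]$, all three optimal gains have the order $\log\beta/\log\log\beta$.

**The uncertainty set of [2].** That set consists of vectors $B$ which, for a known $A$ and all $x$, satisfy
$$|x|^2\ge\min_u\Big(x^\top Sx+Ru^2+\frac{|Ax|^2+2B^\top Axu+\beta u^2}{1-\gamma^{-2}}\Big).$$
I read the accompanying norm condition as $1\le|B|^2\le\beta$, which is the form used in the appendix of [2]. The inequality then implies
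$$|x|^2-x^\top Sx\ge|Ax|^2-(B^\top Ax)^2/\beta.$$
Hence $e=B/|B|$ satisfies $A^\top(I-ee^\top)A\preceq I-S$. This condition defines a compact set $\mathcal K$ of stabilizable pairs that does not depend on $\beta$ or $\gamma$. It also follows that $|B|^2\ge(1-\|A\|^{-2})\beta$.

For $\rho>1$, the admitted magnitudes therefore stay within a fixed ratio. Scaling the input by the smallest of them does not increase the input weight, so Theorem 2 gives a deterministic gain bound that is independent of $\beta$. Growth with $\beta$ becomes unavoidable when weak and strong actuators are admitted together. For the matrix in the example of [2], with eigenvalues $1.1$ and $0.5$, the full range $1\le|B|\le\beta$ gives the order $\exp\sqrt{\log1.1\cdot\log\beta}$.

## V. Conclusions and Future Work

The cost of an unknown input magnitude is set by a race between growing probes and open loop growth. For a single input, randomization changes the optimal gain by at most a constant factor when the disturbance can react to the input. When it cannot, the benefit depends on which magnitudes are possible.

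Three questions are left open: 1) Close the gap between $\Gamma^-$ and $\Gamma$ in Theorem 3, which is a factor $(\log\beta)^{3/16}$ for a known $A$ with $\rho>1$. 2) Treat several inputs with randomized controllers, or with $B$ of higher rank. 3) Determine how the constants depend on $\mathcal K$.

## VI. Appendix

The first lemma shows that the response to a rapidly growing probe cannot be explained away by changing $A$.

**Lemma 6.** *There is a constant $H\ge2$, depending only on $n,m,\alpha$, with the following property. Let the input consist of sweeps with positive amplitudes $r_0,\dots,r_k$, where $r_{j+1}\ge Hr_j$ for $j<k$. Then, for every state sequence and all models $P=(A,B)$ and $P'=(A',B')$ with $\|A\|,\|A'\|\le\alpha$,*
$$|B'|r_k\le H\big(|B|r_k+\zeta\big),\qquad\zeta^2=\max\{z_{k+1}(P),z_{k+1}(P')\}.$$

*Proof.* Set $x_t=0$ and $u_t=0$ for $t<0$. For $t<(k+1)m$, define
$$w_t=x_{t+1}-Ax_t-Bu_t,\qquad w'_t=x_{t+1}-A'x_t-B'u_t.$$
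In particular $w_{-1}=w'_{-1}=x_0$. Thus $|w_t|,|w'_t|\le\zeta$ and $|u_t|\le r_k$ for all these $t$.

Let $\sum_{i=0}^nc_i\lambda^{n-i}$, with $c_0=1$, be the characteristic polynomial of $A$. Its coefficients are bounded in terms of $n$ and $\alpha$. For any sequence $v$, write $\tilde v_t=\sum_ic_iv_{t-i}$.

Express $x_{t-n},\dots,x_t$ through $x_{t-n}$ and the intervening terms $Bu+w$. By the Cayley–Hamilton theorem, $x_{t-n}$ cancels from $\tilde x_t$, so $|\tilde x_t|\le C(|B|r_k+\zeta)$. Subtracting the two model equations then gives
$$|(B'-B)\tilde u_t|=|(A-A')\tilde x_t+\tilde w_t-\tilde w'_t|\le C(|B|r_k+\zeta).$$

Consider the $m\times m$ matrix with columns $\tilde u_t/r_k$ for $km\le t<(k+1)m$. Sweep $k$ contributes a triangular matrix with unit diagonal and bounded entries. Earlier sweeps contribute a matrix of norm at most $C/H$. For large $H$, the sum has an inverse bounded independently of $H$. Hence $|B'-B|r_k\le C(|B|r_k+\zeta)$ with $C$ independent of $H$, and it remains to take $H\ge C+1$. $\square$

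The second lemma is a version of the switching argument of [8], [9].

**Lemma 7.** *There is a constant $\kappa$ and, for each $\hat s>0$, a deterministic single input law $\mathcal E(\hat s)$ with a stopping time $\tau\in\{1,2,\dots,\infty\}$, such that the following hold for every plant $(A,se)$ with $(A,e)\in\mathcal K$ and $s\in\mathbb R$, every $x_0$ and every $w$.*

*(a) $\|x\|_{[0,\tau)}+\hat s\|u\|_{[0,\tau)}\le\kappa|x_0|$.*

*(b) If $\tau<\infty$, then $0<|x_\tau|\le\kappa(\alpha+|s|/\hat s)|x_0|+|w_{\tau-1}|$.*

*(c) If $\tau<\infty$ and $1/2\le|s|/\hat s\le2$, then $|x_0|\le\|w\|_{[0,\tau)}$.*

*Proof.* The pairs $(A,\lambda e)$ with $(A,e)\in\mathcal K$ and $1/2\le|\lambda|\le2$ form a compact set of stabilizable pairs. Each has a feedback gain that makes the closed loop a strict contraction in some norm, uniformly on a neighbourhood of the pair. Hence there are gains $K_1,\dots,K_M$ and a constant $h\ge1$ such that, for each of these pairs, some law $u=K_ix$ guarantees
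$$\|x\|_{[0,t]}\le h\big(|x_0|+\|w\|_{[0,t)}\big)\qquad\text{for all }t.\tag{17}$$

Put $\mu=1+2h(\alpha+2\max_i|K_i|)$ and $y_i=\mu^{i-1}|x_0|$. The law has stages $i=1,\dots,M$. Stage $i$ starts at a time $t_i$ with $|x_{t_i}|\le y_i$ and uses $u=K_ix/\hat s$. It ends at the first $t$ with $\|x\|_{[t_i,t]}>2hy_i$. At that time the law stops if $i=M$ or $|x_t|>y_{i+1}$, and otherwise moves to the next stage.

The states at which stage $i$ applies an input have total norm at most $2hy_i$. This gives (a), and the upper bound in (b) follows. A threshold can only be crossed at a non-zero state, so $x_\tau\ne0$.

For (c), suppose that $\|w\|_{[0,\tau)}<|x_0|$. By the choice of $\mu$, stage $i$ ends with $|x_t|\le y_{i+1}$, so all $M$ stages are run and all of them end. But the stage satisfying (17) has $\|x\|_{[t_i,t]}\le2hy_i$ and cannot end. This is a contradiction. $\square$

*Proof of Lemma 1.* First let $A$ be fixed. The Jordan form gives $\|A^k\|\asymp(k+1)^{\nu-1}\rho^k$, and
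$$\|A^{T-1}\|\le G(T)\le\sum_{k<T}\|A^k\|.$$
For $\rho>1$, this shows that $G(T)\asymp g(T):=T^{\nu-1}\rho^T$.

For $\rho=1$, it shows that $G(T)\le CT^\nu$. Conversely, take $w_k=\lambda^kv$, where $|\lambda|=1$ and $v$ is a generalized eigenvector of order $\nu$. Then
$$x_t=\sum_{j<\nu}\binom t{j+1}\lambda^{t-1-j}(A-\lambda I)^jv$$
has norm of order $t^\nu$. Hence $G(T)\asymp g(T):=T^\nu$.

In each of the three definitions, $g$ is increasing, the competing term is non-increasing, and $g(T+1)\le Cg(T)$. The minimum is therefore within a constant factor of $g(T)$ at the real number $T$ where the two terms meet.

For $\Gamma^\circ$, they meet when $2^T\log g(T)=L$. This gives $T\asymp\log L$ and, if $\rho>1$, also $2^T\asymp L/\log L$. The last row of the table follows.

For $\Gamma$ and $\Gamma^-$, they meet when $T(\log g+\eta\log T)=L$, with $\eta=0$ and $\eta=3/4$ respectively. If $\rho=1$, then $T\asymp L/\log L$. If $\rho>1$, then $T\asymp\sqrt L$ and
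$$\big(\log g-(\nu-1)\log T\big)\big(\log g+\eta\log T\big)=L\log\rho.$$
Hence
$$\log g=\sqrt{L\log\rho}+\tfrac14(\nu-1-\eta)\log L+O(1),$$
which gives the first two rows.

For a general $\mathcal K$ and any $r>\rho$, the resolvents are uniformly bounded on the circle of radius $r$. Cauchy's formula then gives $\rho^{T-1}\le G(T)\le C_rr^T$, with $C_r$ independent of $T$. The first statement of the lemma follows by applying the computation above to both bounds and letting $r\downarrow\rho$. $\square$
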